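# Evading Convex-Inducing Classifiers by Bisection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nelson et al. (2010) showed that polynomially many membership queries suffice to find an undetected instance of nearly minimal $\ell_1$ cost whenever one of a classifier's two classes is convex. We give a short, deterministic and self-contained proof. For a convex positive class, one loop invariant yields a query bound of optimal order. For a convex negative class, we replace random walks and random finite differences by a bisection whose analysis is one subgradient inequality. Both bounds improve on the original ones. We also give a short proof of the exponential lower bounds for $\ell_p$ costs with $p>1$.

**Keywords:** Query Algorithms, Evasion, Membership Oracles, Convex Optimization

## 1. Introduction

A filter that answers queries leaks information about what it fails to catch. A spammer can mail variants of a message to an account of their own and watch which ones arrive. Lowd and Meek (2005) asked how many trials it takes to find a nearly cheapest variant that passes, and gave a polynomial bound for linear classifiers.

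The main theorem of Nelson et al. (2010) extends this to *convex-inducing* classifiers, those with at least one convex class. Let $D$ be the dimension and $L$ the length of a one-dimensional binary search at the desired accuracy. Their algorithms use $O(L+\sqrt L\,D)$ queries if the positive class is convex. If the negative class is convex, they use $D^5$ randomized queries, up to logarithmic factors.

We prove the theorem with $2L+6D$ queries in the first case and about $D^3$ in the second. The second case holds the real difficulty, which is to extract a cutting plane from yes-or-no answers. Our observation is that the point where the plane is taken need not be fixed in advance. We bisect on each coefficient of the plane, and after every comparison we *move the point so that the outcome becomes correct*. The moves shrink too quickly to spoil earlier outcomes.

Section 2 fixes the model and states the theorem. Section 3 gives the algorithms and their lemmas, Section 4 treats other $\ell_p$ costs, and Section 5 concludes.

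### 1.1 Related Work

For a convex negative class, Nelson et al. invoke the method of Bertsimas and Vempala (2004), with theorems on hit-and-run mixing, rounding and approximate centroids. The classical deterministic method of Yudin and Nemirovski (see Grötschel et al., 1988, Section 4.3) uses shallow cuts and has a much larger polynomial bound.

The simplest earlier route we know is that of Lee, Sidford and Vempala (2018), as streamlined by van Apeldoorn et al. (2020). We keep their plan: describe the set by a convex function, approximate a subgradient, and cut. Our proof is simpler in three respects.

- They take finite differences at a random point, bound an averaged Laplacian, and apply Markov's inequality. We need no probability and no second-order estimate.
- They use a height function, with separate lemmas for its Lipschitz constant and for turning its subgradients into cuts. We use the gauge, for which both steps are immediate.
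- They cite a reduction from optimization to approximate separation. We need only the central ellipsoid step, which we prove in a few lines.

Their methods tolerate an inexact oracle, while ours relies on the exact oracle of the evasion model.

Our rapidly shrinking steps resemble the lexicographic differentiation of Nesterov (2005). Protasov (1996) also obtains deterministic cuts by moving toward larger function values, using cones. Basu et al. (2023) recover subgradients from one-bit answers, but their oracle answers questions about the subgradient itself.

For a convex positive class, we reuse the reduction of Nelson et al. to $2D$ rays. What remains is to find the least of several numbers by testing one at a time. Gao et al. (1993) showed that $\Theta(n+\log|U|)$ unary tests are necessary and sufficient for $n$ numbers from a universe $U$. That order of growth is therefore theirs, and we claim only the one-invariant formulation. Lower bounds like that of Section 4 are familiar from the oracle complexity of the inradius (Brieden et al., 2001).

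## 2. Problem Setup

A classifier splits $\mathbb R^D$ into a positive class $\mathcal X^+$ and a negative class $\mathcal X^-$. A *query* reveals the class of any chosen point. The adversary knows a target $x^A\in\mathcal X^+$ and an instance $x^-\in\mathcal X^-$. We write $e_1,\dots,e_D$ for the coordinate vectors.

### 2.1 Adversarial Cost

The cost of $x$ is $A(x)=\sum_d c_d|x_d-x^A_d|$, with weights $0<c_d<\infty$. After rescaling the coordinates, $A(x)=\|x-x^A\|$, where $\|\cdot\|$ is the $\ell_1$ norm. Let $B$ be its closed unit ball.

The *minimal adversarial cost* is $\mathrm{MAC}=\inf_{x\in\mathcal X^-}A(x)$. An *$\epsilon$-IMAC* is a negative instance of cost at most $(1+\epsilon)\mathrm{MAC}$.

### 2.2 Search Terminology

Put $R=A(x^-)$. As in Nelson et al., the adversary knows some $C^+>0$ such that every instance of cost at most $C^+$ is positive. We assume $R/C^+>1+\epsilon$, since otherwise $x^-$ is already an $\epsilon$-IMAC. Define
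$$L=\left\lceil\log_2\frac{\log (R/C^+)}{\log(1+\epsilon)}\right\rceil .$$

When $\mathcal X^-$ is convex, Nelson et al. assume that it contains a ball of radius $r$, and their bound suppresses $\log(R/r)$. We take this ball to be given and call its center $x^-$. Section 3.3 shows that no polynomial bound holds if its position is unknown.

### 2.3 Near-Optimal Evasion

**Theorem 1.** *For every $\epsilon>0$, a deterministic algorithm finds an $\epsilon$-IMAC using*

*(a) at most $2L+6D$ queries, if $\mathcal X^+$ is convex;*

*(b) at most $L+O(D^3\kappa^3)$ queries, if $\mathcal X^-$ is convex and contains $x^-+rB$, where*
$$\kappa=\log_2\frac{2DR}{r\min\{1,\epsilon\}}=O\!\left(L+\log\frac{2DR}{r}\right).$$

Appendix A deduces the theorem from the lemmas of the next section.

## 3. Evasion of Convex Classes

### 3.1 $\epsilon$-IMAC Search for a Convex $\mathcal X^+$

Let $W=\{\pm e_1,\dots,\pm e_D\}$. To query a direction $w\in W$ *at level $t$* is to query $x^A+2^tw$. Let $\tau(w)$ be the infimum of the levels at which $w$ is negative, with $\inf\emptyset=\infty$.

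**Lemma 2.** *If $w$ is positive at level $t$, then $\tau(w)\ge t$. Moreover, $\log_2\mathrm{MAC}\ge\min_w\tau(w)$.*

**Proof.** The segment from $x^A$ to a positive point is positive, which gives the first claim. If $t<\min_w\tau(w)$, then all vertices of $x^A+2^tB$ are positive, and hence so is the whole ball. ∎

We keep the directions in a queue, always indexed $w_0,\dots,w_m$ from front to back.

**Algorithm 1** (QueueSearch)

```
queue ← W;   u ← log₂ R;   G ← 2^(|W|−1) · log₂(R/C⁺)
while the queue is nonempty and G > log₂(1+ε):
    δ ← G / 2^m
    if w_0 is negative at level u − δ:
        u ← u − δ;   delete w_m
    else:
        if w_0 is negative at level u − δ/2:   u ← u − δ/2
        move w_0 to the back;   G ← G/2
return the last negative query (x⁻ if there was none)
```

**Lemma 3.** *Initially and after each round, $\tau(w_j)\ge u-2^{-j}G$ for every $j$, and $\tau(w)\ge u$ for every deleted $w$.*

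**Proof.** Initially $u-2^{-j}G\le\log_2C^+\le\tau(w_j)$. Lowering $u$ preserves all the inequalities.

In the first branch, the inequality for $w_m$ reads $\tau(w_m)\ge u-\delta$, and $u-\delta$ becomes the new $u$.

In the second branch, either answer to the second query leaves $\tau(w_0)\ge u-\delta/2$ for the updated $u$. This is what position $m$ requires once $G$ is halved. Every other direction advances one place, so its value of $2^{-j}G$ is unchanged. ∎

### 3.2 $\epsilon$-IMAC Search for a Convex $\mathcal X^-$

In this subsection we translate and scale so that $x^-=0$ and $r=1$. Then $B\subseteq\mathcal X^-$ and $R=\|x^A\|>1$. The gauge
$$\gamma(x)=\inf\{t>0: x/t\in\mathcal X^-\}$$
is sublinear and satisfies $0\le\gamma(x)\le\|x\|$, so it is convex and 1-Lipschitz. A query at $x/t$ shows that $\gamma(x)\le t$ if the answer is negative, and that $\gamma(x)\ge t$ otherwise. Thus one query halves any interval known to contain $\gamma(x)$.

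#### 3.2.1 Finding a Cut

The next procedure moves the estimate $v$ and the point $x$ with the same sign $\sigma$. Here $k\ge1$ is an integer and $\theta=2^{-k}$.

**Algorithm 2** (Slope$(z,k)$)

```
x ← z;   v ← 0;   h ← θ
for d = 1, …, D:
    for j = 1, …, k:
        Δ ← [γ(x + h·e_d) − γ(x − h·e_d)] / (2h), with error at most θ
        σ ← +1 if Δ ≥ v_d, and −1 otherwise
        v_d ← v_d + σ·2^(−j);   x ← x + σh·e_d;   h ← θh
return v
```

**Lemma 4.** *If $\|z\|\le2^k$, Algorithm 2 uses $O(Dk^2)$ queries, and its output satisfies*
$$v\cdot(y-z)\le\gamma(y)-\gamma(z)+4\theta\,(1+\|y-z\|)\qquad\text{for all }y.$$

**Proof.** Let $\bar x$ be the *final* value of $x$, and let $g$ be a subgradient of $\gamma$ at $\bar x$. Thus $g\cdot(y-\bar x)\le\gamma(y)-\gamma(\bar x)$ for all $y$. Since $\gamma$ is 1-Lipschitz, we have $|g_d|\le1$ for each $d$, and
$$g\cdot(y-x)\le\gamma(y)-\gamma(x)+2\|x-\bar x\|\qquad\text{for all }x,y. \tag{1}$$

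Consider a step of length $h$. Let $x$ be the probe it moves to and $y=x-2\sigma he_d$ the other probe. The later moves total at most $\theta h+\theta^2h+\dots\le2\theta h$. Dividing (1) by $2h$ and allowing for the error in $\Delta$ gives $-\sigma g_d\le-\sigma\Delta+3\theta$. By the choice of $\sigma$, just before $v_d$ is updated,
$$\sigma(g_d-v_d)\ge-3\theta .$$

So the bisection turns the right way, up to $3\theta$. Suppose $|g_d-v_d|\le2^{1-j}+3\theta$ before step $j$, as is true for $j=1$. The update subtracts $2^{-j}$ from the quantity $\sigma(g_d-v_d)\in[-3\theta,\,2^{1-j}+3\theta]$, leaving $|g_d-v_d|\le2^{-j}+3\theta$. At the end, $|g_d-v_d|\le4\theta$ for all $d$. The claimed inequality follows from (1) with $x=z$, because $\|z-\bar x\|\le2\theta$.

To compute the values $\Delta$, first locate $\gamma(z)\in[0,2^k]$ to within $\theta$, using $O(k)$ queries. Each step then begins with $\gamma(x)$ known to within $h$, and so with both values $\gamma(x\pm he_d)$ known to within $2h$. Another $k+1$ queries for each reduce the error to $\theta h$. This suffices both for $\Delta$ and for the next step. ∎

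#### 3.2.2 Optimization over $\mathcal X^-$

We include the standard ellipsoid step for completeness.

**Lemma 5.** *If an ellipsoid is cut by a hyperplane through its center, each half lies in an explicit ellipsoid of at most $e^{-1/(6D)}$ times the original volume.*

**Proof.** By an affine map, take the half to be $\{\|y\|_2\le1,\ y_1\ge0\}$. There $\|y\|_2^2+(y_1^2-y_1)/D\le1$, that is,
$$\frac{D+1}{D}\Big(y_1-\frac1{2D+2}\Big)^2+\sum_{d>1}y_d^2\le1+\frac1{4D(D+1)} .$$
The squared volume ratio is $\frac D{D+1}\big(1+\frac1{4D(D+1)}\big)^D\le e^{-3/(4D+4)}\le e^{-1/(3D)}$. ∎

Given $0<\eta\le1$, let $k$ be the least integer with $2^k>60DR^2/\eta$.

**Algorithm 3** (CutSearch)

```
x* ← 0;   E ← the Euclidean ball of radius R√D about x^A
repeat 6D²k times:
    z ← the center of E
    if z is negative and A(z) < A(x*):   x* ← z
    if A(z) ≥ A(x*):   v ← sign(z − x^A)
    else:              v ← Slope(z, k)
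    if v = 0:   leave the loop
    E ← the ellipsoid of Lemma 5 for {y ∈ E : v·(y − z) ≤ 0}
return x*
```

**Lemma 6.** *Algorithm 3 uses $O(D^3k^3)$ queries and returns a negative instance of cost at most $\mathrm{MAC}+\eta$.*

**Proof.** Slope is called only when $z$ is positive and $A(z)<R$. Then $\gamma(z)\ge1$ and $\|z\|\le2R\le2^k$, so Lemma 4 gives the query count.

Suppose the cost bound fails. Then some negative $y^\circ$ satisfies $A(y^\circ)+\eta<A(x^*)\le R$ throughout the run, and in particular $\|y^\circ\|\le2R$. Put
$$\lambda=\frac\eta{5R},\qquad T=(1-2\lambda)y^\circ+\lambda B .$$
Every $y\in T$ has $\gamma(y)\le1-\lambda$ by sublinearity. It also has $\|y-y^\circ\|\le4\lambda R+\lambda\le\eta$, so $A(y)<A(x^*)\le R$. Hence $T$ lies in the initial ellipsoid.

No cut removes a point $y\in T$. If $v=\operatorname{sign}(z-x^A)$, which is a subgradient of $A$ at $z$, then
$$v\cdot(y-z)\le A(y)-A(z)<0 .$$
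Otherwise $\|y-z\|\le A(y)+A(z)\le2R$, and Lemma 4 gives
$$v\cdot(y-z)\le-\lambda+12\theta R<0 .$$

So $v$ is never zero, and the last ellipsoid contains $T$. By Lemma 5, it has at most $e^{-kD}$ times the initial volume. But $T$ contains a Euclidean ball of radius $\lambda/\sqrt D$, which has $(\lambda/(RD))^D>2^{-kD}$ times the initial volume. This is a contradiction. ∎

### 3.3 Special Cases

**Other search directions.** Algorithm 1 works for any finite set $W$ of unit-cost directions. It comes within a factor $1+\epsilon$ of the best cost on those rays using at most $2L+3|W|$ queries. The $K$-step multi-line search of Nelson et al. uses $O(L+\sqrt L\,|W|)$. For $|W|=2D$, our bound matches their lower bound $\max\{D,L\}$ up to a constant factor.

**Not knowing which class is convex.** Neither query count depends on convexity. The adversary can run both searches, query both outputs, and keep the cheaper negative one.

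**Lack of a known ball.** Let $x^A=0$ and $x^-=e_D$. For each sign vector $s$ with $s_D=1$, let $K_s$ be the convex hull of $x^-$ and the cube
$$\{x:\ \tfrac1{6D}\le s_dx_d\le\tfrac1{3D}\text{ for all }d\}.$$
As a negative class, $K_s$ contains a ball of radius $1/(12D)$ and has $\mathrm{MAC}=1/6$. These $2^{D-1}$ sets meet pairwise only in $x^-$, which is not a 1-IMAC. Any other query or output is negative for at most one of them, so even a randomized search needs $\Omega(2^D)$ queries. The ball must therefore be read as given in the original theorem too. This obstruction is standard (Grötschel et al., 1988, Section 4.1).

**Fewer queries.** Each side of a hyperplane through the centroid of a convex body holds at most $1-1/e$ of its volume (Grünbaum, 1960). If Algorithm 3 keeps the cut body itself and takes $z$ to be its centroid, then $O(Dk)$ rounds suffice. The bound in Theorem 1(b) becomes $L+O(D^2\kappa^3)$, at the price of computing centroids.

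## 4. General $\ell_p$ Costs

### 4.1 Convex Positive Set

For $0<p<1$, a cost ball lies in the convex hull of its $2D$ extreme points on the axes. Hence Lemma 2 and Theorem 1(a) hold unchanged.

For $p>1$, Nelson et al. prove an exponential lower bound when $\epsilon<2^{(p-1)/p}-1$, and a second one for $p=2$. The next theorem contains both and covers every fixed $\epsilon$.

**Theorem 7.** *Let $1<p\le\infty$, let $1/p+1/q=1$, and put $b=\max\{2,q\}$. Suppose $R/C^+>1+\epsilon$. If a deterministic algorithm finds an $\epsilon$-IMAC under the $\ell_p$ cost within $N$ queries whenever $\mathcal X^+$ is convex, then*
$$N\ge\exp\frac{D}{b(1+\epsilon)^b}.$$
*For $p=2$ and $D\ge2$, also $N\ge\big(1-(1+\epsilon)^{-2}\big)^{-(D-1)/2}$.*

Appendix B gives the proof.

### 4.2 Convex Negative Set

Theorem 1(b) holds for every $1\le p\le\infty$. Take $B$ to be the $\ell_p$ ball, and replace $\operatorname{sign}(z-x^A)$ by a subgradient of the cost. Since $B$ contains the $\ell_1$ ball, Lemma 4 still holds in the $\ell_1$ norm. Converting norms when applying it loses at most a factor $D$, which our choice of $k$ already allows. The rest of the proof is read in the $\ell_p$ norm.

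## 5. Conclusions and Future Work

Near-optimal evasion of convex-inducing classifiers needs only bisection and elementary convexity. For a convex positive class under $\ell_1$ cost, the query complexity is $\Theta(D+L)$. For a convex negative class, nearly $D^2$ deterministic queries suffice. Vempala (2026) proves a nearly quadratic lower bound for the related problem of linear optimization from membership queries.

The steps of Algorithm 2 become as small as $2^{-Dk^2}$. We do not know whether an equally simple deterministic procedure works with only polylogarithmically many bits per coordinate.

## Appendix A. Proof of Theorem 1

**Part (a).** Algorithm 1 returns a negative instance of cost $2^u$. When it stops, Lemma 3 gives $\tau(w)\ge u-\log_2(1+\epsilon)$ for every $w\in W$. By Lemma 2, the output is an $\epsilon$-IMAC.

The first branch uses one query and deletes a direction, so it runs at most $|W|$ times. The second uses two queries and halves $G$, so it runs at most $L+|W|-1$ times. The total is at most $2L+3|W|=2L+6D$.

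**Part (b).** Lemma 6 has additive error $\eta r$ in the original units, so we first pass to a negative ball of radius at most $\mathrm{MAC}$.

Put the origin at $x^A$. The point $tx^-$ is positive for $t=C^+/R$ and negative for $t=1$. Bisecting $\log t$ with $L+1$ queries gives $t<s\le1$ such that $tx^-$ is positive, $sx^-$ is negative, and $s\le t\sqrt{1+\epsilon}$. For every negative $y$, convexity gives
$$(1-t)y+tx^-+trB\subseteq\mathcal X^- . \tag{2}$$
If $\|y\|\le tr$, this ball would contain the positive point $tx^-$. Hence $tr\le\mathrm{MAC}$.

Now take $y=sx^-$ in (2), and write the cost of the ball's center as $\rho\,tr$. Then $\rho\le2\sqrt{1+\epsilon}\,R/r$. If $\rho\le1+\epsilon$, the center is an $\epsilon$-IMAC.

Otherwise $\rho<2\sqrt\rho\,R/r$, so $\rho<4(R/r)^2$. Apply Lemma 6 to this ball, rescaled to radius 1, with $\rho$ in the role of $R$ and $\eta=\min\{1,\epsilon\}$. Then $k=O(\kappa)$, and $O(D^3\kappa^3)$ queries produce a negative instance of cost at most
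$$\mathrm{MAC}+\eta\,tr\le(1+\epsilon)\mathrm{MAC}.$$

Finally, $C^+\le\mathrm{MAC}\le R-r$, so $2^L\ge\ln(R/C^+)/\ln(1+\epsilon)\ge r/(R\epsilon)$. Thus $\log_2(1/\epsilon)\le L+\log_2(R/r)$, which gives the stated bound on $\kappa$. ∎

## Appendix B. Proof of Theorem 7

Normalize the weights to 1, and take $x^A=0$ and $R=1$. Run the algorithm with $\mathcal X^+$ equal to the open unit $\ell_p$ ball. Its output has cost at least 1.

Fix $c$ with $C^+<c<1/(1+\epsilon)$. Suppose some $u$ with $\|u\|_q=1$ satisfies $u\cdot x\le c$ for every positive query $x$. The convex positive class $\mathcal X^+\cap\{x:u\cdot x\le c\}$ then fits the same initial data and the same answers. It has $\mathrm{MAC}=c$, so the output is not an $\epsilon$-IMAC for it. Hence no such $u$ exists. For any random $u$ with $\|u\|_q=1$, the union bound therefore gives
$$N\cdot\sup_{\|x\|_p\le1}\Pr[u\cdot x>c]\ge1. \tag{3}$$

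Take $u=D^{-1/q}s$, where $s$ is a uniformly random sign vector. Let $a=\min\{2,p\}$, the exponent conjugate to $b$. For $y\ge0$ we have $\tanh y\le\min\{1,y\}\le y^{a-1}$, and integrating gives $\cosh y\le e^{y^a/a}$. So for $t>0$ and $x\ne0$,
$$\Pr[s\cdot x>t]\le\inf_{\mu>0}e^{\mu^a\|x\|_a^a/a-\mu t}=e^{-(t/\|x\|_a)^b/b}.$$
With $t=cD^{1/q}$ and $\|x\|_a\le D^{1/a-1/p}$, the probability in (3) is at most $e^{-c^bD/b}$.

For $p=2$, take $u$ uniform on the sphere instead, and write $c=\cos\phi$. The probability in (3) is at most
$$\frac{\int_0^\phi\sin^{D-2}t\,dt}{\int_0^\pi\sin^{D-2}t\,dt}\le\sin^{D-1}\phi=(1-c^2)^{(D-1)/2}.$$
For the inequality, substitute $\sin t=\sin\phi\,\sin t'$ with $0\le t'\le\pi/2$ in the numerator, and note that $dt\le\sin\phi\,dt'$.

Letting $c\uparrow1/(1+\epsilon)$ proves both bounds. ∎
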